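\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Three-Product Radix-9 Kernel from a Sum of Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for the truncated Neumann series $S_k(A)=I+A+\cdots+A^{k-1}$ rest on cheap kernels $T_m(B)=I+B+\cdots+B^{m-1}$. Sao showed that three matrix products and rational scalars suffice for $T_9$. The earlier constructions we know of all obtain their scalars from a nonlinear system of coefficient equations.

We give a proof of a few lines that needs no such system. Factoring a sum of cubes and regrouping produces the kernel directly, with small integer scalars and one division by $64$. It holds over every field of characteristic other than $2$ and evaluates $S_k$ in $5\log_9k\approx1.58\log_2k$ products when $k$ is a power of $9$. Separately, we prove that the four-product approximate radix-15 kernel sought numerically by Sao exists over the reals. For $k$ a power of $15$, it reproduces the first $k$ coefficients of the series in about $1.54\log_2k$ products. The result then has extra terms of higher degree, and we do not claim convergence for every $A$ of spectral radius below one.
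\end{abstract}

\section{Introduction}

The sum $S_k(A)=I+A+\cdots+A^{k-1}$ approximates $(I-A)^{-1}$ when the spectral radius $\rho(A)$ is less than one. For large dense matrices, its cost is measured by the number of matrix products. Radix methods multiply the number of terms by $m$ at each step. If the kernel $T_m(B)=I+B+\cdots+B^{m-1}$ takes $\mu_m$ products, a step takes $\mu_m+2$.

The main theorem of Sao~\cite{sao} is that $\mu_9=3$, with rational scalars. Its circuit comes from solving equations in eight unknowns, and is verified by multiplying out two quartics with fractional coefficients. Other three-product constructions~\cite{psz,sastre,rjl} also proceed by matching coefficients. None of them uses the factorization $T_9(x)=T_3(x)T_3(x^3)$ to save the product.

We show that this factorization does nearly all the work. It leads to the identity
\begin{equation}\label{eq:key}
64\,T_9(x)=\bigl[(x^2+x+1)(4x^2-2x+1)\bigr]\,\bigl[(2x+1)(8x^3+7)\bigr]+57(x^2+x+1).
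\end{equation}
The second bracket is four times the first plus a quadratic, so it costs nothing once the first is known. This proves the theorem. No system is solved and no product of quartics is expanded.

Sao's further rate $6/\log_215\approx1.54$ is conditional on the existence of an approximate radix-15 kernel, for which~\cite{sao} gives numerical evidence. We prove that one exists with real scalars, so the rate holds unconditionally, in the sense of matching series coefficients. The radix-9 proof does not depend on this addition.

Section~\ref{sec:back} fixes the cost model, and Section~\ref{sec:nine} proves the main theorem. Section~\ref{sec:fifteen} treats radix 15, Section~\ref{sec:series} counts products for the full series, and Section~\ref{sec:related} compares earlier proofs. The appendix recovers Sao's particular constants from~\eqref{eq:key}.

\section{Background}\label{sec:back}

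\paragraph{Cost model.}
We work with polynomials in $x$ over a field and substitute a square matrix at the end. The polynomials $1$ and $x$ are given, and linear combinations are free. Multiplying two available polynomials costs one product, and $\mu_m$ is the least cost of $T_m$. Write $\Pi$ for the polynomials of degree at most $2$. The single product $x\cdot x$ makes all of $\Pi$ available.

\paragraph{Lower bound.}
Two products cannot reach a degree above $4$, so $\mu_9\ge3$.

\paragraph{Prior work: radix 5.}
The identity $T_5=1+x+x^2+x^2(x+x^2)$ gives $\mu_5=2$~\cite{gustafsson}.

\section{Radix-9 Kernel}\label{sec:nine}

Evaluating $T_3(x)T_3(x^3)$ as it stands takes four products. To save one, we rearrange it into two quartics whose leading two terms agree.

\paragraph{Derivation strategy.}
For any $a$, the polynomial $1+x^3+x^6$ differs by a constant from $(x^3+a^3)(x^3+1-a^3)$. Split the sum of cubes. Give its quadratic factor to $T_3(x)$ and its linear factor to the other cubic:
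\[
(x^2+x+1)(x^2-ax+a^2),\qquad (x+a)(x^3+1-a^3).
\]
The coefficients of $x^3$ are $1-a$ and $a$, so we take $a=\frac12$.

\begin{theorem}[Three products for radix 9]\label{thm:nine}
Let $B$ be a square matrix over a field of characteristic other than $2$, and put $L=I+2B$. The three products
\[
U=I+B+B^2,\qquad V=U\,(4U-3L),\qquad W=V\,(4V-12U+15L)
\]
give $T_9(B)=(W+57U)/64$. In particular, $\mu_9=3$ over $\mathbb Q$.
\end{theorem}

\begin{proof}
Replace $B$ by $x$. We have
\begin{align*}
T_9&=U\,(1+x^3+x^6),\\
64(1+x^3+x^6)&=(8x^3+1)(8x^3+7)+57,\\
8x^3+1&=(4x^2-2x+1)(2x+1).
\end{align*}
Together these give~\eqref{eq:key}. Its two brackets are
\begin{align*}
U\,(4x^2-2x+1)&=4x^4+2x^3+3x^2-x+1=V,\\
(2x+1)(8x^3+7)&=16x^4+8x^3+14x+7=4V-12U+15L.
\end{align*}
Hence $64T_9=W+57U$. The lower bound is in Section~\ref{sec:back}.
\end{proof}

\begin{remark}[Division by two]
The assumption on the field is necessary. Three products reach degree $8$ only through degrees $2$, $4$, $8$. Modulo $\Pi$, both factors of the last product are then multiples of one quartic $x^4+vx^3$. Comparing the top two coefficients with those of $T_9$ forces $2v=1$.
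\end{remark}

This completes the proof of the main theorem. We now turn to the conditional part of~\cite{sao}.

\section{Approximate Radix-15 Kernel}\label{sec:fifteen}

Following~\cite{sao}, call a polynomial $f$ an \emph{approximate radix-$m$ kernel} if $f\equiv T_m\pmod{x^m}$. Its terms of degree $m$ or more are its \emph{spillover}. We construct one for $m=15$ by writing it, up to a scalar and an element of $\Pi$, as a difference of two squares.

\subsection{Circuit Structure}

The first three products come from the degree-eight scheme of~\cite{rjl}, which we reprove in the form we need.

\begin{lemma}[Monic octics]\label{lem:octic}
A real polynomial $S=x^8+2vx^7+\cdots$ can be computed in three products, in such a way that every quartic $x^4+vx^3+\cdots$ is also available.
\end{lemma}

\begin{proof}
The products $x\cdot x$ and $x^2(x^2+vx)$ supply all these quartics. Choosing coefficients from the top down, find $G=x^4+vx^3+\cdots$ with $\deg(S-G^2)\le3$. For real $d$,
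\[
(G+\tfrac12)^2-(x^2+dx)^2\equiv G^2+(v-2d)x^3\pmod\Pi.
\]
Choose $d$ so that the right side is congruent to $S$. The left side is a product of two available quartics.
\end{proof}

\subsection{Choice of Parameters}

For real $\gamma$, define formal power series with constant term $1$ by
\[
h=\sum_j h_jt^j=\sqrt{\frac{1-\gamma t^2}{1-t}},\qquad
\kappa=\sum_j\kappa_jt^j=\sqrt h.
\]
Thus $h_1=\frac12$ and $\kappa_1=\frac14$.

\begin{lemma}[Signs]\label{lem:signs}
There is $\gamma\in(1,\frac54)$ for which $h_9=0$, $h_{10}<0$, $h_{11}<0$ and $\kappa_5>0$.
\end{lemma}

\begin{proof}
Multiplying binomial series gives
\begin{align*}
2^{16}h_9&=12155-6864\gamma-2016\gamma^2-1280\gamma^3-1280\gamma^4,\\
2^{19}h_{11}&=88179-48620\gamma-13728\gamma^2-8064\gamma^3-6400\gamma^4-7168\gamma^5,\\
2^{13}\kappa_5&=663-240\gamma-192\gamma^2.
\end{align*}
The first expression is positive at $1$ and negative at $\frac54$. Let $\gamma$ be a root between them. Then $2^{13}\kappa_5>663-300-300>0$. Subtracting seven times the first line from the second,
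\[
2^{19}h_{11}=3094-572\gamma+384\gamma^2+896\gamma^3+2560\gamma^4-7168\gamma^5
<(6934-7168)\gamma^5<0.
\]
Finally, $h_{10}$ decreases with $\gamma>0$, because $(1-t)^{-1/2}$ has positive coefficients and the nonconstant coefficients of $(1-z)^{1/2}$ are negative. At $\gamma=1$ we have $h=\sqrt{1+t}$, whose coefficient of $t^{10}$ is already negative.
\end{proof}

\begin{theorem}[Four products for approximate radix 15]\label{thm:fifteen}
With $\gamma$ as in Lemma~\ref{lem:signs}, the polynomial
\[
f(x)=T_{15}(x)+\frac{x^{15}+x^{16}}{1-\gamma}
\]
can be computed in four products with real scalars.
\end{theorem}

\begin{proof}
Since $h_9=0$, we can write $h=p+t^{10}r$ with $\deg p\le8$ and $r=h_{10}+h_{11}t+\cdots$. For real $w$, put
\[
q=\sqrt{h\,(1-wt^2r)}=\kappa\,\bigl(1-\tfrac12wt^2r-\tfrac18w^2t^4r^2\bigr)+O(t^6).
\]
The coefficient of $t^5$ in $q$ is a quadratic in $w$. Its constant term is $\kappa_5>0$, and its leading coefficient is $-\frac18(2h_{10}h_{11}+\frac14h_{10}^2)<0$. It therefore has a root $w>0$, which we fix. Then $q=\widehat D+O(t^6)$ for a polynomial $\widehat D$ of degree at most $4$.

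Set $\widehat S=p+t^8/w=h+t^8(1-wt^2r)/w$. Squaring gives $\widehat S^2=h^2+(2/w)t^8q^2+O(t^{16})$, and so
\[
\widehat S^2-(2/w)\,t^8\widehat D^2=h^2+O(t^{14}).
\]
On the other hand,
\[
h^2=1+t+(1-\gamma)(t^2+t^3+\cdots)=(1-\gamma)\,t^{16}f(1/t)+O(t^{17}).
\]
Reverse the order of the coefficients. With
\[
S(x)=x^8\widehat S(1/x)=x^8+\tfrac12x^7+\cdots,\qquad
D(x)=x^4\widehat D(1/x)=x^4+\tfrac14x^3+\cdots,
\]
and the real number $\lambda=\sqrt{2/w}$, we obtain
\[
(1-\gamma)f\equiv(S+\lambda D)(S-\lambda D)\pmod\Pi.
\]
By Lemma~\ref{lem:octic}, three products give both $S$ and $D$. The fourth gives $f$.
\end{proof}

\begin{remark}[Size of the spillover]
Here $\gamma\approx1.035$, so the two spillover coefficients are about $-28$. The theorem establishes existence. Sao's numerical kernel has much smaller spillover and is the better candidate for computation.
\end{remark}

\section{From Kernels to Series}\label{sec:series}

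Both kernels fit the residual iteration of~\cite{sao}, whose short analysis we repeat. Let $f$ be an approximate radix-$m$ kernel costing $\mu$ products, and set
\[
Y_0=I,\qquad R_n=I-(I-A)Y_n,\qquad Y_{n+1}=Y_nf(R_n).
\]
Each step costs at most $\mu+2$ products. The polynomial $E(x)=1-(1-x)f(x)$ is divisible by $x^m$, and
\[
R_0=A,\qquad R_{n+1}=I-(I-R_n)f(R_n)=E(R_n).
\]
Regard $Y_n$ and $R_n$ as polynomials in an indeterminate $x$ standing for $A$. By induction, $x^{m^n}$ divides $R_n$. Since $(1-x)Y_n=1-R_n$, it follows that $Y_n\equiv S_{m^n}\pmod{x^{m^n}}$. If $f=T_m$, then $R_n=x^{m^n}$ and $Y_n=S_{m^n}$. Theorems~\ref{thm:nine} and~\ref{thm:fifteen} now give the following.

\begin{corollary}[Product counts]\label{cor:counts}
Let $A$ be a real or complex square matrix.
\begin{enumerate}
\item If $k$ is a power of $9$, then $5\log_9k\approx1.58\log_2k$ products suffice for $S_k(A)$.
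\item If $k$ is a power of $15$, then $6\log_{15}k\approx1.54\log_2k$ products suffice for $Y(A)$, where $Y$ is a real polynomial with $Y\equiv S_k\pmod{x^k}$.
\end{enumerate}
\end{corollary}

Part 2 is the conclusion of~\cite[Corollary 5.10]{sao} with its existence hypothesis removed. Like that corollary, it concerns coefficients. It does not assert that the iteration converges whenever $\rho(A)<1$.

\section{Related Work}\label{sec:related}

The study of nonscalar multiplications in polynomial evaluation goes back to Paterson and Stockmeyer~\cite{ps}. The shape of our radix-9 circuit is not new: it is a product of two quartics with proportional leading terms, plus a quadratic.

Pan, Soleymani and Zhao~\cite{psz} used this shape for $T_9(R^2)$ inside an iteration of order 18. They solve seven nonlinear equations and then two smaller systems, and their scalars involve $\sqrt{93}$. Sastre~\cite{sastre} treated most polynomials of degree eight through a system of nine equations. Sao~\cite{sao} gave a rational circuit for $T_9$, with denominators up to $800$. Rubensson, Jarlebring and Lorentzon~\cite{rjl} covered every real polynomial of degree exactly eight by solving nine equations in ten unknowns. Their formulas also give dyadic scalars for $T_9$.

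What is new in Section~\ref{sec:nine} is the argument. The coefficient equations are replaced by a sum of cubes and the single condition $1-a=a$. Unlike the methods of~\cite{sastre,rjl}, this relies on the special form of $T_9$.

Four-product polynomials of degree 16 that match an initial segment of a Taylor series were used for the exponential by Sastre, Ib\'a\~nez and Defez~\cite{sid}. Sao searched for one for the geometric series with a 28-parameter optimization. Section~\ref{sec:fifteen} replaces that search by finding a root of one quartic and one quadratic.

\section{Conclusion}

The three-product evaluation of $T_9$ follows from the factorization $T_9(x)=T_3(x)T_3(x^3)$ after splitting $8x^3+1$ and regrouping. A separate argument supplies the real approximate kernel on which the rate $1.54$ depends. All statements are in exact arithmetic, and we have not studied rounding errors. It would be useful to have an equally short construction of a radix-15 kernel with small spillover.

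\appendix
\section{Kernel Coefficients}

Sao states the theorem with particular constants. They are not needed for the product counts, but they too follow from~\eqref{eq:key}. Put $Z=x^3+2x^4$, $a=\frac32x^2-\frac12x$ and $b=\frac74x$. The brackets in~\eqref{eq:key} are $2(Z+a+\frac12)$ and $8(Z+b+\frac78)$, so
\[
4T_9=(Z+a)(Z+b)+\tfrac{11}8Z+\tfrac{39}8x^2+4x+4.
\]
Now take $a'=2x^2+\frac3{20}x$ and $b'=-\frac12x^2+\frac{11}{10}x$. Then $a'+b'=a+b$ and $ab-a'b'=\frac12Z-\frac{26}{25}x^2$. Replacing $(a,b)$ by $(a',b')$ therefore gives
\[
T_9=\bigl(\tfrac3{20}x+2x^2+Z\bigr)\bigl(\tfrac{11}{40}x-\tfrac18x^2+\tfrac14Z\bigr)+1+x+\tfrac{767}{800}x^2+\tfrac{15}{32}Z,
\]
which is the circuit of~\cite[Theorem 3.1]{sao}.

\end{document}
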